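\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Db}{\overline{\mathbb{D}}}
\newcommand{\ve}[1]{\bm{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Output Filters that Preserve Stable Zero Dynamics\\ under Fast Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling with a zero-order hold creates unstable zeros, so a test of the zero dynamics on sampled data can misjudge the continuous-time plant. The known general remedies are tuned to a model or to the relative degree, and in a data-based setting neither is available. We keep the hold and pass the output through a fixed filter with a finite window. We consider all square linear plants whose inverse grows at most like $|s|^R$, of any order and with or without a vector relative degree. For this class we determine every filter that preserves stable zero dynamics under sufficiently fast sampling: such filters are exactly the realizations of linear multistep methods of order $R$ that satisfy two root conditions. The shortest window has exactly $R^2-R+1$ sampling periods. Nonnegative filters with this property also exist, and their least length is $\exp(\exp(\Theta(R)))$. For plants without zeros on the imaginary axis, the filters preserve the number of unstable zeros. With the filters we construct, a vector relative degree, if there is one, can be read off from two Markov parameters of a single sufficiently fast discretization.
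\end{abstract}

\section{Introduction}

High-gain control needs little knowledge of the plant beyond its relative degree and the stability of its zero dynamics. Schaa and Berger~\cite{SB} showed how both properties of a discrete-time linear system can be decided from input--output data. For a continuous-time plant, their tests see only a discretization, and the zero-order hold discretization inherits neither property. Its relative degree is typically one. Moreover, by the theorem of \AA str\"om, Hagander and Sternby~\cite{AHS}, a single-input single-output plant of relative degree at least three acquires unstable zeros whenever it is sampled fast enough. Schaa and Berger proceed instead by reconstructing a continuous-time model from several sampling times, and they name other discretization methods as a direction for further work.

Much is known about sampling zeros. A generalized hold can move them if a model is available~\cite{Kabamba}, at a cost in intersample behavior~\cite{FG}. Fractional-order holds help for relative degree two~\cite{Ishitobi}. Closest to our work, Yuz, Goodwin and Garnier~\cite{YGG} assign the limiting sampling zeros of a single-input single-output plant by a hold that depends only on the relative degree; see~\cite{YG} for the dual design of filters. This requires the relative degree to be known. For multivariable plants with a vector relative degree, the limiting zeros are those of integrator chains~\cite{Weller}. Without one, they can depend on the parameters of the plant~\cite{HHI}. We are not aware of a model-independent method that covers either unknown relative degrees up to an arbitrary bound or general multivariable plants.

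We study discretizations that use the ordinary zero-order hold, but record a fixed weighted mean of the recent output in place of its instantaneous value. The weights are the same for all channels, and the window scales with the sampling time $h$. The only prior knowledge is a bound $R$ on the \emph{index} of the plant, meaning that its square transfer matrix satisfies $\ve G(s)^{-1}=O(|s|^R)$. This covers every plant with a vector relative degree whose entries are at most $R$, and every invertible plant of order at most $R$. Our results are as follows.
\begin{itemize}
\item We characterize the filters that preserve stable zero dynamics for every such plant and all sufficiently small $h$ (Theorem~\ref{thm:main}). They also preserve the number of unstable zeros, provided the plant has no zeros on the imaginary axis.
\item The least length of such a filter is exactly $R^2-R+1$ sampling periods (Theorem~\ref{thm:length}). It is attained by an explicit digital filter that uses $R+1$ output samples per period. In particular, no filter of finite length works for all $R$.
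\item The weights need not change sign. Nonnegative filters exist for every $R$, and their least length is doubly exponential in $R$ (Theorem~\ref{thm:positive}).
\end{itemize}
The proofs identify these filters with linear multistep methods. We borrow the description of a method by a rational function from Lubich~\cite{Lubich}, and the exact length rests on the argument behind Dahlquist's first barrier~\cite{Dahlquist}. A different connection between sampling zeros and numerical integration, for spline holds, appears in~\cite{SY}.

Throughout, the admissible range of $h$ may depend on the plant, except in Proposition~\ref{prop:uniform}, and data are free of noise. Section~\ref{sec:pre} sets up the discretization. Section~\ref{sec:zd} proves the characterization, and Section~\ref{sec:length} determines the lengths. Section~\ref{sec:data} treats the relative degree, the use of data and a local extension to nonlinear plants, and ends with an example. Section~\ref{sec:concl} concludes.

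\textbf{Notation.}
The closed unit disc is $\Db$. We write $w=1/z$ for the delay variable, and $\log$ is the principal branch. Roots are counted with multiplicity. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. The following symbols are defined later.
\begin{center}
\begin{tabular}{rl}\toprule
$\nu$, $K$ & a filter and its length\\
$\ve M_j$, $\ve H_j$ & Markov parameters of the plant and of its discretization\\
$p$, $P_h$ & zero polynomial of the plant, reversed zero polynomial of its discretization\\
$e_j$ & numerator of the discretization of $s^{-j}$\\
$\delta$ & rational function of a multistep method\\ \bottomrule
\end{tabular}
\end{center}

\section{Preliminaries: Sampled linear systems}\label{sec:pre}

\subsection{Zero dynamics and index}

A \emph{plant} is a real system
\[
\dot{\ve x}=\ve{Ax}+\ve{Bu},\qquad \ve y=\ve{Cx}+\ve{Du},
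\]
with $n\ge0$ states, $m$ inputs and $m$ outputs. Its transfer matrix is $\ve G(s)=\sum_{j\ge0}\ve M_js^{-j}$, where $\ve M_0=\ve D$ and $\ve M_j=\ve{CA}^{j-1}\ve B$. Its \emph{zeros} are the roots of
\[
p(s)=\det\begin{bmatrix}s\ve I-\ve A&-\ve B\\ \ve C&\ve D\end{bmatrix}=\det(s\ve I-\ve A)\det\ve G(s).
\]
The zero dynamics consist of the solutions $(\ve x,\ve u)$ with $\ve y=0$. They are \emph{stable} if all these solutions tend to zero, which holds if and only if $p(s)\neq0$ for $\re s\ge0$; see~\cite{PW}. The same definitions apply in discrete time, with the region $|z|\ge1$.

\begin{definition}
A plant has \emph{index at most $R$} if $\det\ve G\not\equiv0$ and $\ve G(s)^{-1}=O(|s|^R)$ as $|s|\to\infty$.
\end{definition}

If $\det\ve G\not\equiv0$, Cramer's rule shows that the index is at most $n$. A plant has \emph{vector relative degree} $(r_1,\dots,r_m)$ if $\diag(s^{r_i})\ve G(s)$ tends to an invertible matrix $\ve\Gamma$, the decoupling matrix, as $s\to\infty$. Its index is then at most $\max_ir_i$. From now on, $R\ge1$ is an integer.

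\subsection{Filtered discretizations}

\begin{definition}
A \emph{filter} is a finite signed Borel measure $\nu$ on an interval $[0,K)$, $K\in\N$, that has total mass one and a nonzero restriction to $[0,1)$. The least such $K$ is its \emph{length}.
\end{definition}

The condition on $[0,1)$ only excludes a pure delay. Given $h>0$, we apply the input $\ve u(t)=\ve u_k$ on $(kh,(k+1)h]$ and record
\begin{equation}\label{eq:sample}
\ve y_k=\int \ve y\big((k-\tau)h\big)\,d\nu(\tau).
\end{equation}
This defines a discrete-time system without feedthrough, with state $\big(\ve x((k-K)h),\ve u_{k-K},\dots,\ve u_{k-1}\big)$. We call it the \emph{discretization}. Ordinary sampling of a strictly proper plant corresponds to the unit mass at $\tau=0$.

Write the transfer matrix of the discretization as $w\ve H(w)$, where $\ve H(w)=\ve H_1+\ve H_2w+\cdots$, and put
\[
P_h(w)=\det(\ve I-we^{\ve Ah})\det\ve H(w).
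\]
The zero polynomial of the discretization is $z^{n+(K-1)m}P_h(1/z)$. Since $P_h$ is holomorphic at $0$, it is itself a polynomial. The discretization has stable zero dynamics if and only if $P_h(w)\ne0$ for $0<|w|\le1$. It has strict relative degree one if and only if $P_h(0)=\det\ve H_1\ne0$.

To compute $\ve H$, we cut the filter into periods. Let $\nu_l$ be the measure on $(0,1]$ obtained from $\nu|_{[l,l+1)}$ by the substitution $\theta=l+1-\tau$, and let $F_w=\sum_{l<K}w^l\nu_l$. Define
\begin{equation}\label{eq:ej}
m_j(w)=\int\theta^j\,dF_w(\theta),\qquad
e_j(w)=(1-w)^{j+1}\int\sum_{i\ge0}\frac{(i+\theta)^j}{j!}\,w^i\,dF_w(\theta).
\end{equation}
If $B_j$ is the cardinal B-spline of degree $j$, then
\[
(1-w)^{j+1}\sum_{i\ge0}\frac{(i+\theta)^j}{j!}\,w^i=\sum_{i=0}^jB_j(i+\theta)w^i .
\]
The coefficients on the right are nonnegative and sum to one. Hence $e_j$ is a polynomial, and
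\begin{equation}\label{eq:ebounds}
\deg e_j\le K-1+j,\qquad e_j(1)=1,\qquad |e_j(w)|\le\|\nu\|\max(1,|w|)^{K+j},
\end{equation}
where $\|\nu\|$ is the total variation.

\begin{lemma}\label{lem:series}
Let $\rho=1+\|\ve A\|$ and $4\rho h<1$. For $|w|<2$ and $|1-w|>2\rho h$,
\begin{equation}\label{eq:series}
\ve H(w)=\sum_{j\ge0}\ve M_j\Big(\frac{h}{1-w}\Big)^je_j(w).
\end{equation}
\end{lemma}

\begin{proof}
The step response of the plant is $\ve S(t)=\sum_j\ve M_jt^j/j!$ for $t>0$, and zero for $t\le0$. By~\eqref{eq:sample}, the step response of the discretization has the generating function
\[
\frac{w\ve H(w)}{1-w}=w\int\sum_{i\ge0}\ve S\big((i+\theta)h\big)w^i\,dF_w(\theta).
\]
For small $|w|$ the double series converges absolutely, which gives~\eqref{eq:series}. Since $\|\ve M_j\|=O(\rho^j)$, the right side of~\eqref{eq:series} converges locally uniformly on the stated region by~\eqref{eq:ebounds}. This region is connected and contains $0$.
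\end{proof}

\subsection{Multistep methods}

A linear multistep method replaces $s$ by $\delta(w)/h$, where $\delta$ is a rational function~\cite{Lubich}. For example, $\delta(w)=1-w$ is the implicit Euler method.

\begin{definition}
A real rational function $\delta$ is an \emph{admissible method of order $R$} if it has no pole in $\Db$, has no zero in $\Db\setminus\{1\}$, and satisfies
\begin{equation}\label{eq:order}
\delta(w)=-\log w+O\big((1-w)^{R+1}\big)\qquad(w\to1).
\end{equation}
A filter \emph{realizes} this method if $f:=e_0$ has no root in $\Db$ and
\begin{equation}\label{eq:realize}
e_j=f\cdot\Big(\frac{1-w}{\delta}\Big)^j\qquad\text{for }0\le j\le R.
\end{equation}
\end{definition}

By~\eqref{eq:series}, condition~\eqref{eq:realize} says that $\ve H(w)$ agrees with $f(w)\ve G(\delta(w)/h)$ in all terms up to $h^R$. The next lemma turns it into a moment problem.

\begin{lemma}\label{lem:moments}
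Let $\delta$ be a rational function with a simple zero at $w=1$, and define $\mu_j(w)$ by
\begin{equation}\label{eq:mu}
\sum_{j\ge0}\mu_j\frac{x^j}{j!}=\frac{1-we^x}{(1-w)(1-x/\delta)},
\qquad\text{that is,}\qquad \mu_0=1,\quad \mu_j=\frac{j\mu_{j-1}}{\delta}-\frac{w}{1-w}.
\end{equation}
\begin{enumerate}
\item[(i)] The functions $\mu_0,\dots,\mu_R$ are holomorphic at $w=1$ if and only if~\eqref{eq:order} holds.
\item[(ii)] A filter satisfies~\eqref{eq:realize} if and only if $m_j=f\mu_j$ for $0\le j\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding~\eqref{eq:mu} gives
\[
\mu_j=\frac{j!}{(1-w)\delta^j}\Big(1-w\sum_{i=0}^j\frac{\delta^i}{i!}\Big).
\]
This is holomorphic at $1$ if and only if $1-we^{\delta}=O((1-w)^{j+1})$, which proves (i). For small $w$ and $x$, summing~\eqref{eq:ej} over $j$ yields
\[
\sum_{j\ge0}e_j\Big(\frac{x}{1-w}\Big)^j=\frac{1-w}{1-we^x}\sum_{j\ge0}m_j\frac{x^j}{j!}.
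\]
Condition~\eqref{eq:realize} says that the left side equals $f/(1-x/\delta)$ modulo $x^{R+1}$. This proves (ii).
\end{proof}

\section{Zero dynamics of filtered discretizations}\label{sec:zd}

\begin{definition}
A filter is \emph{$R$-preserving} if, for every plant of index at most $R$ with stable zero dynamics, the discretization has stable zero dynamics for all sufficiently small $h$. Here $n$ and $m$ are arbitrary.
\end{definition}

\begin{theorem}\label{thm:main}
For a filter $\nu$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\nu$ is $R$-preserving.
\item[(b)] $\nu$ realizes an admissible method of order $R$.
\item[(c)] For every plant of index at most $R$ without zeros on the imaginary axis, the following holds for all sufficiently small $h$. The discretization has strict relative degree one, has no zeros on the unit circle, and has as many zeros with $|z|>1$ as the plant has zeros with $\re s>0$.
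\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a). Steps 1--3 show that (a) implies (b); the plants used there are minimal realizations of the given transfer matrices. Steps 4 and 5 show that (b) implies (c).

\textbf{Step 1:} For $j\le R$, the plant $s^{-j}$ has no zeros, and $P_h=h^je_j$ by Lemma~\ref{lem:series}. Hence $e_j$ has no root with $0<|w|\le1$.

\textbf{Step 2:} We exclude a root at $0$. Note that $e_j(0)=\int\theta^j\,d\nu_0/j!$. Suppose that $e_r(0)=0$ for some $r\le R$. The measure $\theta^{r+1}d\nu_0$ on $(0,1]$ is nonzero, so it has a nonzero moment. Thus there is a least $j>r$ with $e_j(0)\ne0$. The plant $(s+1)^{j-r}/s^j$ has index at most $R$ and stable zero dynamics, and
\[
P_h(w)=\sum_{i=r}^j\binom{j-r}{i-r}h^i(1-w)^{j-i}e_i(w).
\]
As $h\to0$, the polynomial $h^{-r}P_h$ tends to $(1-w)^{j-r}e_r$, which vanishes at $0$ but not identically. On the other hand, $P_h(0)=h^je_j(0)\neq0$. By Hurwitz's theorem, $P_h$ has a root with $0<|w|<1$ for all small $h$, contradicting (a).

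\textbf{Step 3:} For $0\le j\le R-2$ and real $c\ne1$, consider
\[
\ve G(s)=\begin{bmatrix}s^{-j}&s^{-j-1}\\ s^{-j-1}&c\,s^{-j-2}\end{bmatrix},\qquad \det\ve G(s)=(c-1)s^{-2j-2}.
\]
The least common denominator of all minors is $s^{2j+2}$. Hence $\det(s\ve I-\ve A)=s^{2j+2}$ and $p=c-1$, so the plant has no zeros. Its index is at most $j+2\le R$, and
\[
P_h=h^{2j+2}\big(c\,e_je_{j+2}-e_{j+1}^2\big).
\]
Suppose that $e_{j+1}^2/(e_je_{j+2})$ takes a value other than $1$ at some $w_0\in(0,1)$. Choosing this value as $c$ gives $P_h(w_0)=0$ for all small $h$, contradicting (a). Therefore $e_{j+1}^2=e_je_{j+2}$.

It follows that~\eqref{eq:realize} holds with $\delta=(1-w)e_0/e_1$. By Steps 1 and 2, $\delta$ has no pole in $\Db$, and its only zero there is a simple zero at $1$. By Lemma~\ref{lem:moments}, the functions $\mu_j=m_j/f$, $j\le R$, are holomorphic at $1$, and hence~\eqref{eq:order} holds.

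\textbf{Step 4:} Assume (b), and fix a plant as in (c). Put $\zeta=(1-w)/h$ and $\sigma=(1-w)/\delta$. On $\Db$, both $|f|$ and $|\sigma|$ are bounded above and bounded away from zero. By \eqref{eq:ebounds}, \eqref{eq:series} and \eqref{eq:realize}, for $w\in\Db$ and large $|\zeta|$,
\[
\ve H(w)-f(w)\ve G\big(\zeta/\sigma(w)\big)=\sum_{j>R}\ve M_j\zeta^{-j}\big(e_j-f\sigma^j\big)(w)=O(|\zeta|^{-R-1}),
\]
uniformly in $h<1/(4\rho)$. The bound on the index gives
\begin{equation}\label{eq:inverse}
\ve G\big(\zeta/\sigma(w)\big)^{-1}=O(|\zeta|^R).
\end{equation}
Hence there is $L>2\rho$, independent of $h$, such that $\ve H(w)$ is invertible whenever $w\in\Db$ and $|\zeta|\ge L$. The roots of $\det(\ve I-we^{\ve Ah})$ satisfy $|\zeta|\le2\rho$. Thus $P_h$ has no root in $\Db$ with $|\zeta|\ge L$. In particular, $P_h(0)\ne0$ for $h<1/L$.

\textbf{Step 5:} Enlarge $L$ so that it exceeds the moduli of the roots of $p$. On the circle $|\zeta|=L$, dominated convergence in~\eqref{eq:series} and $e_j(1)=1$ give $\ve H(1-h\zeta)\to\ve G(\zeta)$ uniformly as $h\to0$. Also $h^{-1}(\ve I-(1-h\zeta)e^{\ve Ah})\to\zeta\ve I-\ve A$. Consequently,
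\[
h^{-n}P_h(1-h\zeta)\longrightarrow p(\zeta)
\]
uniformly on this circle, and by the maximum principle on the disc $|\zeta|\le L$.

The part of $\Db$ left over from Step 4 is covered by the convex set
\[
\mathcal Z_h=\{\zeta:\ |\zeta|\le L,\ \re\zeta\ge h|\zeta|^2/2\},
\]
whose second inequality is equivalent to $|w|\le1$. For small $h$, the roots of $p$ in $\mathcal Z_h$ are exactly those in the right half-plane, and $|p|$ has a positive lower bound on $\partial\mathcal Z_h$ that does not depend on $h$. Rouch\'e's theorem now gives (c).
\end{proof}

\begin{remark}
The proof of necessity uses only plants with $m\le2$. Step 3 shows why stable sampling zeros for each integrator chain are not enough: up to a common factor, sampling must also respect products of integrators.
\end{remark}

\section{Length of preserving filters}\label{sec:length}

\subsection{The shortest filters}

We first show that every admissible method is realized by a filter.

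\begin{lemma}\label{lem:realize}
Let $\delta$ be an admissible method of order $R$ and of degree $k$. The least length of a filter that realizes $\delta$ is $R(k-1)+1$. It is attained by a filter supported on the multiples of $1/(R+1)$.
\end{lemma}

\begin{proof}
Write $\delta=(1-w)\alpha/\beta$ in lowest terms, so that $k=\max(\deg\alpha+1,\deg\beta)$. If a filter realizes $\delta$, then $e_R\alpha^R=e_0\beta^R$. Thus $\alpha^R$ divides $e_0$, and $\beta^R$ divides $e_R$. By~\eqref{eq:ebounds}, $K-1\ge R\deg\alpha$ and $K-1+R\ge R\deg\beta$. Hence $K-1\ge R(k-1)$.

Conversely, put $f=(\alpha/\alpha(1))^R$. For $i\le R$, the function $f\delta^{-i}$ is a constant multiple of $\alpha^{R-i}\beta^i/(1-w)^i$. It has no finite pole other than $1$, and it is $O(|w|^{R(k-1)})$ at infinity. By the recursion in~\eqref{eq:mu} and Lemma~\ref{lem:moments}(i), the functions $f\mu_0,\dots,f\mu_R$ are therefore polynomials of degree at most $R(k-1)$.

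For $0\le l\le R(k-1)$, a Vandermonde system determines a measure $\nu_l$ on $\{1/(R+1),2/(R+1),\dots,1\}$ whose $j$th moment is the coefficient of $w^l$ in $f\mu_j$, for all $j\le R$. These measures form a filter, since $f(1)=1$ and $f(0)\ne0$. It realizes $\delta$ by Lemma~\ref{lem:moments}(ii).
\end{proof}

It remains to find the least degree of an admissible method. Both parts of the next lemma are in the spirit of classical results on multistep methods. Part (i) uses Dahlquist's argument~\cite{Dahlquist}, and methods of arbitrary order with a sector property as in (ii) go back to Grigorieff and Schroll~\cite{GS}. We give proofs of the versions we need.

\begin{lemma}\label{lem:methods}
\begin{enumerate}
\item[(i)] Every admissible method of order $R$ has degree at least $R$.
\item[(ii)] Let $0<\eta\le1$, $\varepsilon=\eta/(2R)$ and $\gamma=1-\varepsilon$. Then
\begin{equation}\label{eq:explicit}
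\delta(w)=(1-w)\,q\Big(\frac{1-w}{1-\gamma w}\Big),\qquad
q(v)=1+\sum_{i=1}^{R-1}\frac{v^i}{\varepsilon}\int_\gamma^1(t-\gamma)t^{i-1}\,dt,
\end{equation}
is an admissible method of order $R$ and degree $R$. It satisfies $\delta'(0)\ne0$, and $\re\delta\ge-\frac\eta2|\delta|$ on $\Db$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The variable $\xi=(1-w)/(1+w)$ maps $\Db$ onto the closed right half-plane, including $\infty$, and $-\log w=2\artanh\xi$. An admissible method of degree $k$ therefore has the form $\xi a(\xi)/b(\xi)$, where $a$ and $b$ are Hurwitz polynomials of degrees $k-1$ and $k$. Since $a(0)=2b(0)$, we may take all their coefficients $a_i$, $b_i$ positive. The sequence $1/(2i+1)$ is log-convex, so Kaluza's theorem on reciprocal power series~\cite{Kaluza} gives $\xi/\artanh\xi=1-\sum_{i\ge1}c_i\xi^{2i}$ with $c_i\ge0$. Condition~\eqref{eq:order} reads
\[
2b(\xi)=a(\xi)\Big(1-\sum_{i\ge1}c_i\xi^{2i}\Big)+O(\xi^R).
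\]
If $k<R$, this gives $2b_k=-\sum_{1\le i\le k/2}c_ia_{k-2i}\le0$, a contradiction.

(ii) With $v=(1-w)/(1-\gamma w)$ we have $w=(1-v)/(1-\gamma v)$, and near $w=1$,
\[
\frac{-\log w}{1-w}=\frac1\varepsilon\int_\gamma^1\frac{1-\gamma v}{1-tv}\,dt .
\]
The Taylor polynomial of degree $R-1$ of the right side, in the variable $v$, is $q$. This proves~\eqref{eq:order}. The coefficients of $q-1$ lie in $[0,\varepsilon/2]$, and $|v|\le(1-\varepsilon/2)^{-1}$ on $\Db$. Hence
\[
|q(v)-1|\le\frac{R\varepsilon}{2}\Big(1-\frac\varepsilon2\Big)^{-R}\le\frac\eta3\qquad\text{on }\Db .
\]
So $\delta$ is admissible. Since $\re(1-w)\ge0$, we also get $\re\delta\ge-\frac\eta3|1-w|\ge-\frac\eta2|\delta|$. The degree is at most $R$, and hence equal to $R$ by (i). Finally, $\delta'(0)=-q(1)-\varepsilon q'(1)<0$.
\end{proof}

\begin{theorem}\label{thm:length}
The least length of an $R$-preserving filter is $R^2-R+1$. It is attained by a filter that realizes~\eqref{eq:explicit} and is supported on the multiples of $1/(R+1)$.
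\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:main} with Lemmas~\ref{lem:realize} and~\ref{lem:methods}.
\end{proof}

\subsection{Nonnegative filters}

Filtering commutes with a linear plant, so the filter can also be placed behind the hold, without changing the transfer matrix of the discretization. If the filter is nonnegative, the plant input is then a convex combination of past input samples at every instant. It is natural to ask whether such a scheme can remove unstable sampling zeros. Let $K_+(R)$ be the least length of a nonnegative $R$-preserving filter.

\begin{theorem}\label{thm:positive}
For every $R$ there is an $R$-preserving filter with a smooth nonnegative density, realizing a method with $\delta'(0)\ne0$. There are absolute constants $c,C>0$ such that, for all sufficiently large $R$,
\[
\exp(e^{cR})\le K_+(R)\le\exp(e^{CR}).
\]
\end{theorem}

In the proof, $\|\cdot\|$ is the maximum norm on $[0,1]$, and implied constants are absolute. We use the following classical facts~\cite{Cheney,DL}. A polynomial $\pi$ of degree at most $d$ satisfies Markov's inequality $\|\pi'\|\le2d^2\|\pi\|$ and the bound $\|\pi\|\le(d+1)^2\int_0^1|\pi|$. It also satisfies $|\pi(\theta)|\le(4\theta-2)^d\|\pi\|$ for $\theta\ge1$, and the sum of the moduli of its coefficients is at most $e^{O(d)}\|\pi\|$. By Jackson's theorem, a function $U\in C^R[0,1]$ lies within $(4/d)^R\|U^{(R)}\|$ of a polynomial of degree at most $d$, whenever $d\ge2R$.

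\begin{proof}
Given values of $w$ and $\delta$, let $\Lambda$ be the linear functional on polynomials of degree at most $R$ with $\Lambda(\theta^j)=\mu_j$, where $\mu_j$ is given by~\eqref{eq:mu}. For $\lambda>0$, call $\Lambda$ \emph{$\lambda$-positive} if $\Lambda(\pi)\ge\lambda\|\pi\|$ for all such $\pi$ that are nonnegative on $[0,1]$. We first find a nonrational function $\tilde\delta$ for which $\Lambda$ is positive at every $w\in[0,\infty]$. We then approximate it by an admissible method, and finally pass from positive values to positive coefficients.

\textbf{Step 1: A positive model.} Let $\kappa=e^{-20R}$. Put $\omega(w)=w+\kappa\max(0,1-w/\kappa)^{R+1}$ for $0\le w\le1$, and $\omega(w)=1/\omega(1/w)$ for $1\le w\le\infty$. Let $\tilde\delta=-\log\omega$. Then $\omega=w$ on $[\kappa,1/\kappa]$, and $\max(w,\kappa/(R+2))\le\omega\le\kappa$ on $[0,\kappa]$.

Let $0\le w<1$, let $s=\tilde\delta(w)>0$, and let $\pi\ge0$ on $[0,1]$. The generating function~\eqref{eq:mu} shows that
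\[
(1-w)\Lambda(\pi)=\int_0^\infty\big(\pi(\theta)-w\pi(\theta+1)\big)se^{-s\theta}\,d\theta=I_1+\Big(1-\frac w\omega\Big)I_2,
\]
where $I_1$ and $I_2$ are the integrals of $\pi(\theta)se^{-s\theta}$ over $[0,1]$ and $[1,\infty)$. For $w\ge\kappa$, the last term vanishes. For $w<\kappa$, we have $s\ge20R$ and
\[
|I_2|\le\frac{4^Rse^{-s}}{s-R}\|\pi\|,\qquad
I_1\ge se^{-s/2}\int_0^{1/2}\pi\ge\frac{se^{-s/2}}{2\cdot6^R(R+1)^2}\|\pi\|,
\]
so that $|I_2|\le I_1/2$. In both cases $s\ge1-w$, and therefore
\[
\Lambda(\pi)\ge\frac{I_1}{2(1-w)}\ge\frac\omega2\int_0^1\pi\ge\lambda\|\pi\|,\qquad \lambda:=\frac{\kappa}{2(R+2)^3}=e^{-O(R)}.
\]
By~\eqref{eq:mu}, replacing $(w,\delta)$ by $(1/w,-\delta)$ amounts to the reflection $\theta\mapsto1-\theta$. With continuity at $1$ and $\infty$, it follows that $\Lambda$ is $\lambda$-positive for all $w\in[0,\infty]$.

\textbf{Step 2: Approximation of the logarithm.} Use the variable $t=w/(w+2)$. It maps $[0,\infty]$ onto $[0,1]$, the point $1$ to $1/3$, and $\Db$ into $\Db$. Put $\tilde Q=(1-3t)/\tilde\delta$. This is a $C^R$ function on $[0,1]$ with $0<\tilde Q\le1$ and $\tilde Q(1/3)=2/3$.

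Near $t=1/3$, the function $\log\tilde Q$ agrees with a holomorphic function that does not depend on $R$. Let $T$ be its Taylor polynomial of degree $R$ at $1/3$, and write
\[
\log\tilde Q=T+(1-3t)^{R+1}U,\qquad U\in C^R[0,1].
\]
The points $w=\kappa^{\pm1}$ divide $[0,1]$ into three intervals. On each of them, the formula for $U$ extends holomorphically to discs of radius $c_0\kappa/R^2$ about the points of the interval, where $c_0$ is a small absolute constant, and it is bounded there by $e^{O(R)}$. Indeed, $\omega$ changes by at most half of its value on such a disc, and near $1/3$ the maximum principle applies. Cauchy's estimates give $\|U^{(R)}\|\le e^{O(R^2)}$.

Let $\epsilon=e^{-C_0R^2}$, where the large absolute constant $C_0$ is fixed in Step 4. By Jackson's theorem, $U$ lies within $\epsilon$ of a polynomial of degree $e^{O(R)}$. Hence there is a real polynomial $\ell$ of degree at most $d=e^{O(R)}$ with
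\[
|\ell-\log\tilde Q|\le\epsilon|1-3t|^{R+1}\qquad\text{on }[0,1].
\]

\textbf{Step 3: An admissible method.} Put $Y=\ell-\ell(1/3)$. Choose $V=\exp(e^{O(R)})$ such that $|Y|\le V$ on $\Db$ and $V\ge C_0R^2$. Let $J=\lceil8V\rceil$ and
\[
Q=\frac23\sum_{i<J}\frac{Y^i}{i!}.
\]
On $\Db$ we have
\[
\Big|e^Y-\frac32Q\Big|\le\frac{2|Y|^J}{J!}\le2e^{-J}\Big(\frac{|Y|}{V}\Big)^J<e^{-V}\le|e^Y|,
\]
so $Q$ has no root in $\Db$. On $[0,1]$, the Schwarz lemma gives $|Y|/V\le|1-3t|/2\le1$. The same estimate and Step 2 then yield
\begin{equation}\label{eq:close}
|Q-\tilde Q|\le4\epsilon|1-3t|^{R+1}\qquad\text{on }[0,1],
\end{equation}
even with $3\epsilon$ in place of $4\epsilon$. Thus $\delta=(1-3t)/Q(t)$ is an admissible method of order $R$. If $\delta'(0)=0$, we add a sufficiently small multiple of $t(1-3t)^{R+1}$ to $Q$. This makes $\delta'(0)\neq0$ and preserves~\eqref{eq:close} and admissibility.

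\textbf{Step 4: Positive values.} In the variable $t$, the recursion~\eqref{eq:mu} reads $\mu_j=(jQ\mu_{j-1}-2t)/(1-3t)$. Hence $(1-3t)^j\mu_j$ is a polynomial expression in $t$ and $Q$. For $j\le R$, $t\in[0,1]$ and $|Q|\le2$, its derivative with respect to $Q$ is bounded by $e^{O(R^2)}$, with a constant independent of $C_0$. By~\eqref{eq:close}, the moments belonging to $\delta$ and to $\tilde\delta$ differ by at most $e^{O(R^2)}\epsilon$.

Fix $C_0$ so large that the functional belonging to $\delta$ is $\lambda/2$-positive for all $t\in[0,1]$. By Lemma~\ref{lem:moments}(i), its moments $\mu_0,\dots,\mu_R$ are polynomials in $t$, of degree at most $d_1=\exp(e^{O(R)})$. Positivity and $\mu_0=1$ give $\|\mu_j\|\le1$.

\textbf{Step 5: Positive coefficients.} The Bernstein operator
\[
\mathfrak B_Ng=\sum_{l=0}^Ng(l/N)\binom Nlt^l(1-t)^{N-l}
\]
maps the space of polynomials of degree at most $d_1$ into itself. On this space, $\|\mathfrak B_Ng-g\|\le\|g''\|/(8N)\le d_1^4\|g\|/(2N)$. For $N\ge d_1^4$ it is therefore invertible there, and $g_j=\mathfrak B_N^{-1}\mu_j$ satisfies $\|g_j-\mu_j\|\le d_1^4/N$ and $g_0=1$. For a suitable $N=d_1^4e^{O(R)}$, each vector $(g_j(l/N))_{j\le R}$ thus defines a $\lambda/4$-positive functional.

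The moment vectors of nonnegative functions in $C_c^\infty(0,1)$ form a convex cone. Its closure contains all evaluations at points of $[0,1]$. By separation, the closure consists of all functionals that are nonnegative on the polynomials that are nonnegative on $[0,1]$. A convex set in $\R^{R+1}$ contains the interior of its closure. Hence there are probability densities $\varphi_l\in C_c^\infty(0,1)$ with moments $g_j(l/N)$, $j\le R$. Define a filter by
\[
d\nu_l=\binom Nl\frac{2^{N-l}}{3^N}\,\varphi_l(\theta)\,d\theta,\qquad 0\le l\le N .
\]
Since $1-t=2/(w+2)$, it satisfies $m_j=f\mu_j$ with $f=((w+2)/3)^N$. By Lemma~\ref{lem:moments}(ii) and Theorem~\ref{thm:main}, it is $R$-preserving. Its length is $N+1=\exp(e^{O(R)})$.

\textbf{Step 6: The lower bound.} Let $R\ge8$, and let $\nu$ be a nonnegative $R$-preserving filter of length $K$. Since $e_0$ and $e_R$ have no roots in $\Db$, the function
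\[
g(w)=\log\frac{R!\,e_R(w)}{(1-w)^{R+1}e_0(w)}
\]
has a holomorphic branch on the open unit disc that is real on $[0,1)$. There are fewer than $2(K+R)$ linear factors, and each contributes at most $\pi/2$ to the argument. So $|\operatorname{Im}g|\le\pi(K+R)$, and the nonconstant Taylor coefficients of $g$ have modulus at most $2\pi(K+R)$. Its Taylor polynomial $\hat g$ of degree $d=\lceil\log_2(4\pi(K+R))\rceil$ therefore lies within $1/2$ of $g$ on $[0,1/2]$.

For $0\le w<1$ the measure $F_w$ is nonnegative, so~\eqref{eq:ej} gives
\[
\sum_{i\ge0}i^Rw^i\le e^{g(w)}\le\sum_{i\ge0}(i+1)^Rw^i .
\]
Put $w_1=4^{-R}$ and $w_2=2^{2-R/2}$. Since $i+1\le2^i$, we have $e^{g(w_1)}\le2$, whereas $e^{g(w_2)}\ge2^Rw_2^2=16$. On $[w_1,1/2]$ we have $4^{-R}\le e^g\le R!\,2^{R+1}$, and hence $|\hat g|\le2R^2$. Markov's inequality on this interval yields
\[
1\le\hat g(w_2)-\hat g(w_1)\le16d^2R^2w_2=64\,d^2R^2\,2^{-R/2}.
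\]
Thus $\log_2(8\pi(K+R))\ge d\ge2^{R/4}/(8R)$, which proves the lower bound.
\end{proof}

\section{Application to data-based analysis}\label{sec:data}

\subsection{Relative degree}

The discretization has relative degree one, but the relative degree of the plant is still visible in its first two Markov parameters.

\begin{proposition}\label{prop:rd}
Let a filter realize an admissible method $\delta$ of order $R$ with $\delta'(0)\ne0$. If the plant has vector relative degree $(r_1,\dots,r_m)$ with all $r_i\le R$ and decoupling matrix $\ve\Gamma$, then, as $h\to0$,
\begin{equation}\label{eq:rd}
\frac{\delta(0)}{\delta'(0)}\Big(\frac{f'(0)}{f(0)}-\big(\ve H_2\ve H_1^{-1}\big)_{ii}\Big)\to r_i,
\qquad
\frac1{f(0)}\diag\Big(\frac{\delta(0)^{r_i}}{h^{r_i}}\Big)\ve H_1\to\ve\Gamma .
\end{equation}
\end{proposition}

\begin{proof}
Let $\ve N=\diag(h^{r_i})$. Row $i$ of $\ve M_j$ vanishes for $j<r_i$. By \eqref{eq:series} and \eqref{eq:realize}, $\ve N^{-1}\ve H\to f\diag(\delta^{-r_i})\ve\Gamma$ uniformly on $|w|\le1/2$. Evaluation at $0$ gives the second limit. Differentiation at $0$ gives
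\[
\ve N^{-1}\ve H_2\ve H_1^{-1}\ve N\to\diag\Big(\frac{f'(0)}{f(0)}-r_i\frac{\delta'(0)}{\delta(0)}\Big),
\]
and conjugation by $\ve N$ does not change diagonal entries.
\end{proof}

\subsection{Zero dynamics}

For single-input single-output plants, the sampling time can be chosen from coarse prior bounds. These allow stable zeros of arbitrarily large modulus, so the plant may be arbitrarily close to one with a different relative degree.

\begin{proposition}\label{prop:uniform}
Fix $\eta\in(0,1]$ and a filter that realizes~\eqref{eq:explicit}. There is $h_0>0$ with the following property. Let $\Omega>0$, and consider a plant with $m=1$, $n\le R$ and $p\not\equiv0$, for which all eigenvalues of $\ve A$ have modulus at most $\Omega$. Assume that each zero $s_0$ satisfies either $\re s_0\le-\eta(\Omega+|s_0|)$, or $\re s_0\ge\eta\Omega$ and $|s_0|\le\Omega$. Then the conclusions of Theorem~\ref{thm:main}(c) hold for all $h\le h_0/\Omega$.
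\end{proposition}

\begin{proof}
Rescale time and gain so that $\Omega=1$ and the moduli of the coefficients of $p$ sum to one. Since $P_h$ depends only on $p$ and $\det(s\ve I-\ve A)$, we may use a companion realization. Its matrices are bounded in terms of $R$. Steps 4 and 5 of the proof of Theorem~\ref{thm:main} are then uniform in the plant, provided that~\eqref{eq:inverse} and the lower bound for $|p|$ on $\partial\mathcal Z_h$ are uniform. In particular, $L$ need not exceed the moduli of the stable zeros.

Take $L\ge5$ and $hL^2\le\eta$. Let $s$ be either a point $\delta(w)/h$ with $w\in\Db$ and $|\zeta|\ge L$, or a point of $\partial\mathcal Z_h$. Then $\re s\ge-\frac\eta2|s|$, and either $|s|\ge3$ or $\re s\le\eta/2$. For a zero of the first kind,
\[
|s-s_0|\ge\re s-\re s_0\ge\eta(1+|s_0|)-\tfrac\eta2\big(|s_0|+|s-s_0|\big).
\]
For a zero of the second kind, $|s-s_0|\ge\eta/2$. In both cases $|s-s_0|\ge\frac\eta4(1+|s_0|)$. By the normalization of $p$, this gives $|p(s)|\ge(\eta/4)^R$. Since $|\det(s\ve I-\ve A)|\le(2|s|)^R$ for $|s|\ge1$, both bounds follow.
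\end{proof}

The discrete-time tests of~\cite{SB} now apply to a continuous-time plant as in Algorithm~\ref{alg}. They require a vector relative degree of the system that generates the data. For the discretization, this is $(1,\dots,1)$ even if the plant has none.

\begin{algorithm}[ht]
\caption{Analysis of a continuous-time plant from one discretization}\label{alg}
\begin{algorithmic}
\State \textbf{Input} data $(\ve u_k,\ve y_k)$, recorded with the filter of Theorem~\ref{thm:length} or Theorem~\ref{thm:positive}
\State compute $\ve H_1$ and $\ve H_2$ from the data as in~\cite{MR}
\State let $\hat r_i$ be the integer nearest to the left side of the first limit in~\eqref{eq:rd}
\State test the zero dynamics as in~\cite[Section~4.1]{SB}, with vector relative degree $(1,\dots,1)$
\State \textbf{Output} $(\hat r_1,\dots,\hat r_m)$ and the result of the test
\end{algorithmic}
\end{algorithm}

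\begin{corollary}
Consider a controllable and observable plant of order at most $\bar n$ and index at most $R$, without zeros on the imaginary axis. Let $h$ be sufficiently small, and let the data be exact, with an input that is persistently exciting of order $2(\bar n+Km)+2$. Then Algorithm~\ref{alg} decides correctly whether the plant has stable zero dynamics. If the plant has a vector relative degree, the algorithm returns it.
\end{corollary}

\begin{proof}
For small $h$, the sampled state equation is controllable, and adding an input delay line preserves this. An eigenvector of the discretization for a nonzero eigenvalue has the form $(\ve x,0,\dots,0)$, and for small $h$ it satisfies $\ve{Ax}=\lambda\ve x$ for some $\lambda$. Its output is $\ve{Cx}\int e^{\lambda(K-\tau)h}d\nu(\tau)$, which is nonzero for small $h$. Passing to a minimal realization therefore removes only zeros at $z=0$.

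The lag and the McMillan degree of the discretization are at most $\bar n+Km$. By the Fundamental Lemma~\cite{WRMD}, the data determine its behavior, and the hypotheses in~\cite{MR} and~\cite[Section~4.1]{SB} are met. Theorem~\ref{thm:main} and Proposition~\ref{prop:rd} complete the proof.
\end{proof}

Sampling creates unstable zero dynamics in nonlinear systems as well~\cite{MNC,YG}. Near an equilibrium, the same filters remove them.

\begin{corollary}
Let $\dot{\ve x}=\ve a(\ve x,\ve u)$, $\ve y=\ve c(\ve x,\ve u)$ be a smooth square system with $\ve a(0,0)=0$ and $\ve c(0,0)=0$. Assume that its linearization has index at most $R$ and no zeros on the imaginary axis. For an $R$-preserving filter and all sufficiently small $h$, the discretization has well-defined local zero dynamics. They are exponentially stable if the linearization has stable zero dynamics, and unstable otherwise.
\end{corollary}

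\begin{proof}
Near the origin the discretization is a smooth system, and its linearization is the discretization of the linearized plant. Since $\ve H_1$ is invertible, the implicit function theorem shows that the states with zero output form a manifold, and that a unique local feedback keeps the next output at zero. The eigenvalues of the linearization of the resulting map are the zeros of the linearized discretization. Apply Theorem~\ref{thm:main}(c).
\end{proof}

\subsection{Numerical example}

Let $R=2$, and take the second-order backward differentiation formula $\delta(w)=(1-w)(3-w)/2$, which is admissible. The construction in Lemma~\ref{lem:realize} gives
\[
f=\frac{9-6w+w^2}4,\qquad f\mu_1=\frac{6-5w+w^2}4,\qquad f\mu_2=\frac{8-5w+w^2}4 .
\]
The resulting filter has length $3$, and its weights at $\tau=0,\frac13,\frac23,\dots,2$ are
\[
\tfrac14\,(18,\,-27,\,18,\,-6,\,3,\,-3,\,1).
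\]
It turns $1/s$ into $h(3z-1)/(2z(z-1))$, and $1/s^2$ into $h^2z/(z-1)^2$. The first expression in~\eqref{eq:rd} becomes $\frac12+\frac34(\ve H_2\ve H_1^{-1})_{ii}$, which equals $1$ and $2$ for these two plants.

The plant $1/(s(s-1))$ has no zeros. Its ordinary zero-order hold discretization has the zero $-(1-e^h+he^h)/(e^h-1-h)$, which lies outside the unit disc for every $h>0$. With the seven weights above, the zero dynamics are stable for all small $h$, by Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:concl}

For square plants with a known bound $R$ on the index, unstable sampling zeros can be avoided under fast sampling without knowledge of the relative degree or of a model. The finite-window filters that achieve this are exactly the realizations of admissible multistep methods of order $R$. Their least length is $R^2-R+1$, and it is doubly exponential in $R$ if the weights must be nonnegative. With these filters, discrete-time tests on exact data decide the stability of the zero dynamics of a minimal continuous-time plant without zeros on the imaginary axis.

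Two questions remain open here. We have not studied noise, which signed filters can amplify considerably, and the best compromise between length and total variation is not determined. We have also not shown how to verify from the data alone that the sampling time is small enough.

\begin{thebibliography}{99}

\bibitem{AHS} K.~J. \AA str\"om, P.~Hagander and J.~Sternby. Zeros of sampled systems. \emph{Automatica}, 20:31--38, 1984.

\bibitem{Cheney} E.~W. Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.

\bibitem{Dahlquist} G.~Dahlquist. Convergence and stability in the numerical integration of ordinary differential equations. \emph{Math. Scand.}, 4:33--53, 1956.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{FG} A.~Feuer and G.~C. Goodwin. Generalized sample hold functions: frequency domain analysis of robustness, sensitivity, and intersample difficulties. \emph{IEEE Trans. Autom. Control}, 39:1042--1047, 1994.

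\bibitem{GS} R.~D. Grigorieff and J.~Schroll. \"Uber $A(\alpha)$-stabile Verfahren hoher Konsistenzordnung. \emph{Computing}, 20:343--350, 1978.

\bibitem{HHI} Y.~Hayakawa, S.~Hosoe and M.~Ito. On the limiting zeros of sampled multivariable systems. \emph{Syst. Control Lett.}, 2:292--300, 1983.

\bibitem{Ishitobi} M.~Ishitobi. Stability of zeros of sampled system with fractional order hold. \emph{IEE Proc. Control Theory Appl.}, 143:296--300, 1996.

\bibitem{Kabamba} P.~T. Kabamba. Control of linear systems using generalized sampled-data hold functions. \emph{IEEE Trans. Autom. Control}, 32:772--783, 1987.

\bibitem{Kaluza} T.~Kaluza. \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.}, 28:161--170, 1928.

\bibitem{Lubich} C.~Lubich. Convolution quadrature and discretized operational calculus.~I. \emph{Numer. Math.}, 52:129--145, 1988.

\bibitem{MR} I.~Markovsky and P.~Rapisarda. Data-driven simulation and control. \emph{Int. J. Control}, 81:1946--1959, 2008.

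\bibitem{MNC} S.~Monaco and D.~Normand-Cyrot. Zero dynamics of sampled nonlinear systems. \emph{Syst. Control Lett.}, 11:229--234, 1988.

\bibitem{PW} J.~W. Polderman and J.~C. Willems. \emph{Introduction to Mathematical Systems Theory: A Behavioral Approach}. Springer, 1998.

\bibitem{SY} C.~J. S\'anchez and J.~I. Yuz. On the relationship between spline interpolation, sampling zeros and numerical integration in sampled-data models. \emph{Syst. Control Lett.}, 128:1--8, 2019.

\bibitem{SB} J.~Schaa and T.~Berger. Data-based analysis of relative degree and zero dynamics in linear systems. arXiv:2601.05395, 2026.

\bibitem{Weller} S.~R. Weller. Limiting zeros of decouplable MIMO systems. \emph{IEEE Trans. Autom. Control}, 44:129--134, 1999.

\bibitem{WRMD} J.~C. Willems, P.~Rapisarda, I.~Markovsky and B.~L.~M. De~Moor. A note on persistency of excitation. \emph{Syst. Control Lett.}, 54:325--329, 2005.

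\bibitem{YG} J.~I. Yuz and G.~C. Goodwin. \emph{Sampled-Data Models for Linear and Nonlinear Systems}. Springer, 2014.

\bibitem{YGG} J.~I. Yuz, G.~C. Goodwin and H.~Garnier. Generalised hold functions for fast sampling rates. In \emph{Proc. 43rd IEEE Conf. Decision and Control}, 2004.

\end{thebibliography}

\end{document}
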